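# Differentially private partition selection with bounded overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private GROUP BY query must decide which partitions to reveal. When every user holds one partition, the optimal mechanism of Desfontaines, Voss, Gipson and Mandayam reliably reveals those with about $L/\varepsilon$ users, where $L=\ln(1/\delta)$. When users hold up to $\kappa$ partitions, their contribution is normally divided among them. We ask on which databases this division is necessary.

The answer depends on the *overlap* $m$, the largest number of users shared by two partitions. For fixed $\kappa\ge2$ and $\varepsilon$, and $1\le m\le L$, we show that the optimal release threshold is
$$\frac L\varepsilon+\Theta\left(\sqrt{mL\ln(eL/m)}\right).$$
So, to first order, users can count in full in all of their partitions exactly when $m=o(L)$. Our mechanism is private on all databases, and works by making rare partitions repel each other. Some dependence is necessary: independent decisions lose a factor $1+\frac12+\dots+\frac1\kappa$, even when $m=1$.

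## 1 Introduction

Consider a browser that lets each user pin up to $\kappa$ pages, and an analyst who wants to know which pages get pinned.

```sql
SELECT url, COUNT(DISTINCT user_id)
FROM pinned_pages
GROUP BY url
```

The possible URLs cannot be listed in advance, so the set of *partitions* in the output must itself be chosen privately. For $\kappa=1$, Desfontaines et al. [DVGM22] found the best way to do this. The release probability of a partition starts at $\delta$ and grows by a factor of about $e^\varepsilon$ per user, so it becomes large at about $\ln(1/\delta)/\varepsilon$ users. For small $\kappa>1$, they recommend dividing the privacy budget by $\kappa$, which multiplies this threshold by $\kappa$.

Some division looks unavoidable. Suppose that a new user holds two rare partitions, and makes each of them $e^\varepsilon$ times more likely. Then the event that both are released seems to become $e^{2\varepsilon}$ times more likely.

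This reasoning assumes that the two decisions stay independent. But the mechanism can see that the two partitions now share a user, and can make them repel each other. Each release probability then grows by $e^\varepsilon$, and the joint probability grows by no more than that. The difficulty is that the repulsion must later be removed, since we want to release both partitions once they are frequent. Removing it also changes the output distribution, by an amount that depends on how many users they share.

This suggests that the cost of multiple contributions is governed by overlap. We determine this cost, up to a constant factor, at every level of overlap. After reviewing prior work and fixing definitions, we construct the mechanism and prove a matching lower bound. We then show that two simpler classes of mechanisms cannot reach the same threshold, and discuss extensions.

### 1.1 Prior work

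Thresholding noisy counts goes back to [KKMN09]. The optimal primitive $\pi_{\mathrm{opt}}$ for $\kappa=1$ is due to [DVGM22], who also show that for $\kappa=1$, nothing is gained by treating the partitions jointly.

*Weighting.* For larger $\kappa$, most mechanisms let each user distribute weights of bounded norm among their partitions. This can be done sequentially [GGK+20], in parallel [CCEZ25], or over several rounds [SDH23]. Harrison and Manurangsi [HM26] find the optimal primitive under approximate Rényi privacy, and use it to improve the final thresholding step.

*Optimality for $\kappa>1$.* Dick et al. [DKK+25] show that no mechanism maximizes the expected output size on all databases at once; see also [HM26]. They also give a mechanism with the best possible utility, for any $\kappa$, when the histogram matches a prediction supplied in advance. This is the closest result to ours. We use no prediction, and allow arbitrary counts.

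*Related techniques.* Users stop counting after taking part in a release in private set cover [GLM+10] and in the sparse vector variant of [KMS21]. Our repulsion is a soft version of this idea, which fades out for frequent partitions. Confining the steep part of a distribution to rarely visited regions is central to [DK22]. Our weights are in the spirit of the stable projections used in graph privacy [BBDS13]. Our lower bounds use the sampling argument behind finite de Finetti theorems [DF80].

*Differences with our approach.* To our knowledge, overlap has not been studied as a parameter of this problem. We know of no earlier mechanism with threshold $(1+o(1))\ln(1/\delta)/\varepsilon$ for any $\kappa\ge2$, even on databases of overlap $1$.

### 1.2 Definitions

Let $U$ be an infinite universe of partitions, with a fixed total order. A *database* is a finite set of users, where user $i$ holds a set $W_i\subseteq U$ of size at most $\kappa$. We write $i\ni u$ when $u\in W_i$.

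**Definition 1 (Private partition selection).** A *mechanism* $\mathcal M$ maps a database $D$ to a random subset of $\bigcup_iW_i$. It is $(\varepsilon,\delta)$-DP if
$$\mathbb P[\mathcal M(D')\in E]\le e^\varepsilon\,\mathbb P[\mathcal M(D)\in E]+\delta$$
for every set $E$ of outputs and all $D,D'$ that differ by adding or removing one user.

Let $\delta'=\delta/(e^\varepsilon-1)$. If $D$ and $D'$ differ by $k$ users, iterating the definition gives
$$\mathbb P[\mathcal M(D')\in E]\le e^{k\varepsilon}\left(\mathbb P[\mathcal M(D)\in E]+\delta'\right).\tag{1}$$
In particular, a partition with $n$ users is released with probability at most $e^{n\varepsilon}\delta'$.

**Definition 2 (Overlap).** For $u\ne v$, let $c(u,v)$ be the number of users holding both. The *overlap of user $i$* is $o_i=\max_{u\ne v\in W_i}c(u,v)$, or $0$ if $|W_i|\le1$. The *overlap of the database* is $\max_io_i$.

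For example, when $\kappa=2$, every simple graph is a database of overlap $1$, with vertices as partitions and edges as users.

**Definition 3 (Threshold).** Let $L=\ln(1/\delta)$. The *threshold of $\mathcal M$ at overlap $m$* is the least $N$ such that, in every database of overlap at most $m$, each partition with at least $N$ users is released with probability at least $1-1/L$. We write $T_\kappa(m)$ for the least threshold of an $(\varepsilon,\delta)$-DP mechanism.

The overlap bound only concerns utility: privacy is required on all databases. Section 2.4 replaces $1-1/L$ by a constant.

Throughout, $\kappa\ge2$ and $\varepsilon>0$ are fixed, and $L$ is large enough in terms of them. Implicit constants may depend on $\kappa$ and $\varepsilon$, but not on $m$, $L$ or the database.

By [DVGM22, Theorem 1], $\pi_{\mathrm{opt}}$ has threshold $L/\varepsilon+O(\ln L)$ when users hold one partition each. *Budget splitting*, which applies $\pi_{\mathrm{opt}}$ with parameters $(\varepsilon/\kappa,\delta/\kappa)$, therefore has threshold $\kappa L/\varepsilon+O(\ln L)$ at every overlap.

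## 2 Main result

**Theorem 1 (Optimal threshold).** For all integers $1\le m\le L$,
$$T_\kappa(m)=\frac L\varepsilon+\Theta\left(\sqrt{mL\ln(eL/m)}\right).$$

Since $T_\kappa$ is nondecreasing, it follows that $T_\kappa(m)=(1+o(1))L/\varepsilon$ if and only if $m=o(L)$.

The upper bound comes from a guarantee that holds on every database. Users of small overlap count in full, and the others count as they would under budget splitting.

**Theorem 2 (Guarantee on arbitrary databases).** There is a constant $C$ such that, for each $1\le m\le L$, some $(\varepsilon,\delta)$-DP mechanism releases each partition $u$ satisfying
$$\#\{i\ni u:o_i\le m\}+\frac1\kappa\,\#\{i\ni u:o_i>m\}\ \ge\ \frac L\varepsilon+C\sqrt{mL\ln(eL/m)}$$
with probability at least $1-1/L$.

We prove Theorem 2 in Sections 2.1 and 2.2, and the lower bound of Theorem 1 in Section 2.3.

### 2.1 Construction of the mechanism

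Set $\ell=\ln(eL/m)$ and $\eta=\sqrt{m\ell/L}$, so that the error term in Theorem 2 is $C\eta L$. If $\eta>1/(4\kappa)$, budget splitting proves the theorem for $C$ large enough. So assume $\eta\le1/(4\kappa)$, and define
$$\varepsilon_0=\frac{\varepsilon}{1+4\kappa\eta},\qquad s=\frac1{2\kappa},\qquad\bar m=e^{\kappa^2}m,$$
$$R=4\kappa^2\sqrt{\bar mL\ell/\varepsilon},\qquad r=R/\ell.$$
Then $\varepsilon_0\ge\varepsilon/2$, $\ 1\le r\le R=O(\eta L)$, and
$$rR=16\kappa^4\bar mL/\varepsilon.\tag{2}$$

*Weights.* Give user $i$ the *bonus*
$$g_i=\left(1-\frac1\kappa\right)\cdot\begin{cases}1&\text{if }o_i\le m,\\ \max\left(0,\,1-\kappa^{-2}\ln(o_i/m)\right)&\text{otherwise.}\end{cases}$$
The *weight* of partition $u$ is $w_u=\sum_{i\ni u}(1/\kappa+g_i)$. It is at least the left-hand side in Theorem 2.

**Lemma 1.**

(a) For all $u\ne v$, the users holding both $u$ and $v$ have total bonus at most $\bar m$.

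(b) When a user is added, no existing bonus increases, only $O(L)$ of them change, and their total decrease is at most $1/2$.

*Proof.* If $c(u,v)\ge\bar m$, the bonuses in (a) all vanish. Otherwise there are fewer than $\bar m$ of them, each at most $1$.

For (b), overlaps cannot decrease. If $g_i$ changes, then $o_i$ goes from some $c<\bar m$ to $c+1$, and $g_i$ drops by at most $\kappa^{-2}\ln(1+1/c)\le1/(c\kappa^2)$. Moreover, $i$ and the new user both hold some pair that previously had exactly $c$ users. Each of the at most $\binom\kappa2$ pairs of the new user thus accounts for fewer than $\bar m$ changes, of total size at most $1/\kappa^2$. ∎

*Speeds.* We use two crossover points,
$$N_1=L/\varepsilon_0+R,\qquad N_2=N_1+r\ln(1+1/\eta),$$
and two functions of a real weight $w\ge0$:
$$\alpha(w)=\max\left(0,1-e^{(w-N_1)/R}\right),\qquad
\tau(w)=\begin{cases}1&\text{if }w\le N_1,\\(1+\eta)e^{-(w-N_1)/r}-\eta&\text{if }N_1\le w\le N_2,\\0&\text{if }w\ge N_2.\end{cases}$$
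Let $\gamma=\tau-\alpha$. We attach to a partition of weight $w$ a random *speed*. The partition is:

- *fast* (speed $1$) with probability $\alpha(w)$;
- *slow* (speed $s$) with probability $\gamma(w)$;
- *idle* (speed $0$) with probability $1-\tau(w)$.

Its mean speed is $\theta=\alpha+s\gamma$. Finally, set
$$x(w)=2\ln L+\varepsilon_0\int_w^{N_2}\left(\theta(w')+\eta\right)dw',\qquad z=R\alpha+r\tau,$$
where the integral is signed. Without repulsion, a partition of weight $w$ will be released with odds $e^{-x(w)}$. Note that $|x'|\le\varepsilon$. We abbreviate $\alpha(w_u)$ to $\alpha_u$, and likewise for the other functions.

**Lemma 2.**

(a) The functions $\alpha$ and $\tau$ are nonincreasing. Away from $N_1$ and $N_2$, we have $|\alpha'|\le\gamma/R$ and $|\tau'|\le(\gamma+\eta)/r$.

(b) For $w\le N_2$, we have $x(w)\ge2\ln L+s\varepsilon_0z(w)$.

(c) We have $e^{-x(0)}\le\delta/L^2$.

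(d) There is $N_3\ge N_2$, with $N_3=L/\varepsilon+O(\eta L)$, such that $x(w)\le-\ln L$ for all $w\ge N_3$.

*Proof.* Below $N_1$, $\tau$ is constant and $\alpha'=-\gamma/R$. Between $N_1$ and $N_2$, $\alpha=0$ and $\tau'=-(\gamma+\eta)/r$. This gives (a). It also gives $-sz'\le s(\tau+\eta)\le\theta+\eta$, and (b) follows by integration, since $z(N_2)=0$. Part (c) follows from $\int_0^{N_1}\alpha\ge N_1-R=L/\varepsilon_0$.

For (d), take $N_3=N_2+3\ln L/(\varepsilon_0\eta)$. First, $N_1=L/\varepsilon+O(\eta L)$. Second, $1/\eta\le\sqrt{L/m}$ gives $\ln(1+1/\eta)\le\ell$, so $N_2-N_1\le R$. Third, $m\ln(eL/m)$ is increasing on $[1,L]$, so $\ln L\le m\ell=\eta^2L$ and $N_3-N_2=O(\eta L)$. ∎

*Repulsion.* Let $X$ be a set of at most $\kappa$ partitions, with independent speeds $\sigma_u$. There is a *conflict* in $X$ if one partition is fast and another is not idle. Define
$$\Gamma(X)=\mathbb E\Big[\mathbf 1[\text{conflict in }X]\cdot\sum_{u\in X}\sigma_u\Big].$$
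The speeds only serve to define this expectation; the mechanism never samples them.

The quantity inside the expectation lies in $[0,\kappa]$ and is nondecreasing in each speed. So $\Gamma(X\cup\{u\})\ge\Gamma(X)$, with equality if $w_u\ge N_2$.

**Definition 4 (Repulsive partition selection).** For a set $S$ of partitions, let
$$\Phi(S)=\sum_{u\in S}x(w_u)+\varepsilon_0\sum_ig_i\,\Gamma(S\cap W_i).$$
Start with $S=\emptyset$, and visit the partitions of the database in order. At partition $u$, compute $y_u=\Phi(S\cup\{u\})-\Phi(S)$, and add $u$ to $S$ with probability $p_u=1/(1+e^{y_u})$. Output $S$.

Whatever the earlier decisions,
$$p_u\le e^{-x(w_u)},\qquad\text{and}\qquad y_u=x(w_u)\ \text{ if }w_u\ge N_2.\tag{3}$$
By Lemma 2(d), a partition of weight at least $N_3$ is released with probability at least $1/(1+1/L)\ge1-1/L$. This proves the utility claim of Theorem 2.

### 2.2 Privacy analysis

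We first bound the rate at which the repulsion fades.

**Lemma 3.** Let $u\in X$ with $w_u\notin\{N_1,N_2\}$. Then
$$0\le-\frac{\partial\Gamma(X)}{\partial w_u}\le\frac{\kappa(\gamma_u+\eta)}{rR}\sum_{v\in X\setminus\{u\}}z_v,$$
and the derivative is zero if $w_u>N_2$.

*Proof.* Let $\Gamma_0\le\Gamma_s\le\Gamma_1$ be the values of the expectation when $\sigma_u$ is fixed to $0$, $s$ and $1$. Then
$$\Gamma(X)=\Gamma_0+\tau_u(\Gamma_s-\Gamma_0)+\alpha_u(\Gamma_1-\Gamma_s).$$
Turning $u$ from idle to slow matters only if another partition is fast. Turning it from slow to fast matters only if another partition is not idle. Hence $\Gamma_s-\Gamma_0\le\kappa\sum_{v\ne u}\alpha_v$ and $\Gamma_1-\Gamma_s\le\kappa\sum_{v\ne u}\tau_v$. Differentiate, apply Lemma 2(a), and use $\alpha_v/r+\tau_v/R=z_v/(rR)$. ∎

Now let $D'$ be $D$ with an extra user $0$, and let $V$ be the set of partitions of $D'$. For $t\in[0,1]$, interpolate all bonuses and weights linearly from their values in $D$ to their values in $D'$. At $t=0$, we take $g_0=0$, and $w_u=0$ for partitions absent from $D$. Let $P_t$ be the output distribution of Definition 4, run on $V$ with the values at time $t$.

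Dots denote derivatives in $t$. We have
$$\dot w_u=\frac{\mathbf 1[u\in W_0]}\kappa+\sum_{i\ni u}\dot g_i,\qquad0\le\dot g_0\le1-\frac1\kappa.\tag{4}$$
So Lemma 1(b) gives
$$-\frac12\le\dot w_u\le\mathbf 1[u\in W_0],\qquad\sum_u\max(0,-\dot w_u)\le\frac\kappa2,\qquad\sum_u|\dot w_u|\le\frac{3\kappa}2.\tag{5}$$
By linearity, Lemma 1(a) holds at every $t$.

Let $\underline w_v=\min_tw_v(t)$ and $\bar z_v=z(\underline w_v)$, so that $z_v\le\bar z_v$ at all times. Call $u$ *exposed* if $\dot w_u\ne0$ and $\underline w_u<N_2$. Let $V_u$ be the set of other partitions sharing a user with $u$ in $D'$. Call $S\subseteq V$ *typical* if
$$\sum_{v\in S\cap V_u}\bar z_v\le\frac{2L}{s\varepsilon_0}\qquad\text{for every exposed }u.$$

**Lemma 4.** Under each $P_t$, the output is typical except with probability $O(L\delta^2)$.

*Proof.* By Lemma 1(b), there are $O(L)$ exposed partitions. Fix one of them, $u$. Each user contributes at least $1/\kappa$ to its weight, so it has at most $\kappa(N_2+1)$ users in $D'$. Thus $|V_u|=O(L)$.

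Suppose that $\bar z_v>0$. Then $\underline w_v<N_2$, and $w_v(t)\le\underline w_v+1$. By (3) and Lemma 2(b), whatever the earlier decisions,
$$p_v\le e^{\varepsilon}L^{-2}e^{-s\varepsilon_0\bar z_v}.$$
Taking conditional expectations one partition at a time,
$$\mathbb E\exp\Big(s\varepsilon_0\sum_{v\in S\cap V_u}\bar z_v\Big)\le\left(1+e^\varepsilon L^{-2}\right)^{|V_u|}\le2.$$
By Markov's inequality, the condition for $u$ fails with probability at most $2e^{-2L}=2\delta^2$. A union bound concludes. ∎

The next lemma is the core of the analysis. The fading of the repulsion at $u$ has a privacy cost proportional to $\gamma_u$. When $u$ is slow, which also has probability $\gamma_u$, the new user leaves part of the budget unused. The second effect pays for the first.

**Lemma 5.** If $S$ is typical, then $\left|\ln P_1(S)-\ln P_0(S)\right|\le\varepsilon$.

*Proof.* Let $y_u$ and $p_u$ be the values computed along the run that outputs $S$. The $y_u$ for $u\in S$ sum to $\Phi(S)$, so
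$$\ln P_t(S)=-\Phi(S)-\sum_{u\in V}\ln\left(1+e^{-y_u}\right).$$
This is continuous in $t$. Outside the finitely many times at which a nonconstant weight equals $N_1$ or $N_2$,
$$\frac d{dt}\ln P_t(S)=-\dot\Phi(S)+\sum_{u\in V}p_u\dot y_u.\tag{6}$$
It suffices to bound (6) by $\varepsilon$ in absolute value.

*First term.* Write $S_i=S\cap W_i$ and $\theta(X)=\sum_{u\in X}\theta_u$. For $u\in S$ with $\dot w_u\ne0$, let
$$I_u=-\sum_{i\ni u}g_i\frac{\partial\Gamma(S_i)}{\partial w_u},$$
and let $I_u=0$ otherwise. Using $x'=-\varepsilon_0(\theta+\eta)$ and (4),
$$-\frac{\dot\Phi(S)}{\varepsilon_0}=\underbrace{\frac{\theta(S_0)}\kappa+\dot g_0\big(\theta(S_0)-\Gamma(S_0)\big)}_{A_1}+\underbrace{\sum_{i\ne0}\dot g_i\big(\theta(S_i)-\Gamma(S_i)\big)}_{A_2}+\underbrace{\sum_{u\in S}(\eta+I_u)\dot w_u}_{A_3}.$$

If there is no conflict in $X$, then either one partition is fast and the rest are idle, or none is fast. The speeds sum to $1$ in the first case, and to at most $\kappa s=1/2$ in the second. Therefore
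$$\theta(X)-\Gamma(X)=\mathbb E\Big[\mathbf 1[\text{no conflict in }X]\cdot\sum_{u\in X}\sigma_u\Big]\in[0,1].$$
By Lemma 1(b), $-1/2\le A_2\le0$.

By (4), $0\le A_1\le\mathbb E[Y]$, where $Y$ is the total speed of $S_0$ if there is no conflict, and $1/\kappa$ times this total otherwise. We always have $Y\le1$. Suppose that some partition of $S_0$ is slow. Then $Y\le1/2$ without a conflict, and $Y\le(\kappa-1+s)/\kappa$ with one. In both cases, $Y\le1-1/(2\kappa)$. Some partition is slow with probability at least $\frac1\kappa\sum_{u\in S_0}\gamma_u$, so
$$0\le A_1\le1-\frac1{2\kappa^2}\sum_{u\in S_0}\gamma_u.$$

If $u$ is not exposed, then $I_u=0$. If it is exposed, then Lemma 3, Lemma 1(a), typicality and (2) give
$$0\le I_u\le\frac{\kappa(\gamma_u+\eta)}{rR}\cdot\bar m\cdot\frac{8\kappa L}\varepsilon=\frac{\gamma_u+\eta}{2\kappa^2}.$$
With (5), this yields
$$-\frac12\le-\frac\kappa2\left(\eta+\frac{1+\eta}{2\kappa^2}\right)\le A_3\le\frac1{2\kappa^2}\sum_{u\in S_0}\gamma_u+2\kappa\eta.$$
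When we add the three bounds, the sums of $\gamma_u$ cancel:
$$-\varepsilon_0\le-\dot\Phi(S)\le(1+2\kappa\eta)\varepsilon_0.\tag{7}$$

*Second term.* If $w_u\ge N_2$, then $|\dot y_u|=\varepsilon_0\eta|\dot w_u|$ by (3). By (5), these partitions contribute at most $\frac32\kappa\eta\varepsilon_0$ in absolute value.

If $w_u<N_2$, then $p_u\le L^{-2}$ by Lemma 2(b), so a crude bound on $\sum_u|\dot y_u|$ is enough. The terms $x(w_u)$ contribute $O(1)$ to it. Apart from these, each user $i$ appears in at most $2\kappa$ terms of the form $\pm\varepsilon_0g_i\Gamma(X)$, with $X\subseteq W_i$. By Lemma 3 and $z\le R+r\le2rR$, each such term has derivative
$$O\Big(|\dot g_i|+g_i\sum_{v\in W_i:\,w_v<N_2}|\dot w_v|\Big).$$
For each $v$ in this sum, $\sum_{i\ni v}g_i\le w_v<N_2=O(L)$. Summing over users and using (5) gives $\sum_u|\dot y_u|=O(L)$. Since $\eta\ge L^{-1/2}$,
$$\Big|\sum_up_u\dot y_u\Big|\le\frac32\kappa\eta\varepsilon_0+O(1/L)\le2\kappa\eta\varepsilon_0.\tag{8}$$

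By (7) and (8), the absolute value of (6) is at most $(1+4\kappa\eta)\varepsilon_0=\varepsilon$. ∎

*Proof of Theorem 2.* Only privacy remains. By Lemmas 4 and 5, $P_1(E)\le e^\varepsilon P_0(E)+O(L\delta^2)$ for every $E$, and the same holds with $P_0$ and $P_1$ exchanged.

The distribution $P_1$ is that of $\mathcal M(D')$. The run defining $P_0$ differs from $\mathcal M(D)$ only in visiting at most $\kappa$ extra partitions of weight $0$. They do not affect other decisions, because $g_0=0$ at $t=0$. By Lemma 2(c), the total variation distance between $P_0$ and $\mathcal M(D)$ is at most $\kappa\delta/L^2$. The total additive error is $O(L\delta^2+\delta/L^2)\le\delta$. ∎

### 2.3 A matching lower bound

A general mechanism may correlate partitions that share no users, so we cannot multiply their release probabilities. We get around this by hiding each piece of the database among many copies of itself.

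A *pattern* is a finite set of partitions, together with finitely many users holding some of them. Let $G_0$ be one partition with no users. A *construction* is a sequence $G_0,\dots,G_J$, with $J\le L$, in which each $G_j$ for $j\ge1$ is obtained by adding $k_j$ users to a disjoint union of earlier patterns. These earlier patterns are its *parts*, and they may repeat.

Let $\omega=\ln\left(4L/(1-e^{-\varepsilon})\right)$. Real numbers $\xi_0,\dots,\xi_J$ are *ratings* for the construction if $\xi_0=L$ and, counting parts with multiplicity,
$$\xi_j\le\min\Big(L,\sum_{G_i\text{ part of }G_j}\xi_i\Big)-\varepsilon k_j-\omega.\tag{9}$$
A copy of a pattern is *fully released* if all of its partitions are in the output.

**Lemma 6.** Fix a construction with ratings, and an $(\varepsilon,\delta)$-DP mechanism. Some disjoint union of copies of $G_0,\dots,G_J$ contains a copy of $G_J$ that is fully released with probability at most $e^{-\xi_J}+1/3$.

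*Proof.* Take $K$ copies of each pattern. Name the partitions and users by uniformly random injections into large finite sets, and call the resulting database $D$. In this proof, $o(1)$ refers to $K\to\infty$, with everything else fixed.

Let $\rho_j=e^{-\xi_j}$, and let $\varphi_j$ be the fraction of copies of $G_j$ that are fully released. Note that $\varphi_0=0$. Fix $j\ge1$. Let $E_j$ be the event that $\varphi_i\le\rho_i$ for all $i<j$, and let $F$ be the event that the first copy of $G_j$ is fully released. For a fixed naming, both events are sets of outputs.

Remove the $k_j$ added users from this first copy, and run the mechanism on the resulting database $D^-$. The copy has fallen into its parts; say there are $b$ of them. Condition on $D^-$, on its unordered decomposition into copies of each pattern, and on the output. By symmetry of the naming, the $b$ parts are a uniform sample, without replacement, from the copies of the corresponding patterns.

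The event $E_j$ is only possible if, for each $i<j$, at most $\rho_iK+b$ copies of $G_i$ in $D^-$ are fully released. This condition is determined by what we conditioned on. Hence, taking the product over parts,
$$\mathbb P_{D^-}[E_j\cap F]\le\prod(\rho_i+b/K)=\prod\rho_i+o(1).$$
Apply (1) for each naming, average, and use (9):
$$\mathbb P_D[E_j\cap F]\le e^{\varepsilon k_j}\left(\prod\rho_i+\delta'\right)+o(1)\le\frac{\rho_j}{4L}+o(1).$$

By symmetry among the copies of $G_j$, the left-hand side equals $\mathbb E[\varphi_j\mathbf 1_{E_j}]$. Markov's inequality gives $\mathbb P[E_j\text{ and }\varphi_j>\rho_j]\le1/(4L)+o(1)$. Summing over $j$, we get $\mathbb P[\varphi_J>\rho_J]\le1/4+o(1)$. So $\mathbb E[\varphi_J]\le\rho_J+1/3$ for large $K$, and some naming and some copy achieve this bound. ∎

We now build a pattern of small overlap that keeps a high rating, although all of its partitions are frequent.

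*Proof of the lower bound in Theorem 1.* Let $\lambda=L/m$, and first assume that $\lambda\ge\lambda_0$ for a large constant $\lambda_0$. Set
$$d=\left\lfloor\tfrac14\log_2\lambda\right\rfloor,\qquad\Delta=\tfrac1{10}\sqrt{\varepsilon dmL},\qquad N=\left\lfloor\frac{L+\Delta}\varepsilon\right\rfloor,$$
$$h=\left\lfloor\frac L{16\Delta}\right\rfloor,\qquad n_j=2^j\left\lceil\frac L{2\Delta}\right\rceil.$$
For $\lambda_0$ and $L$ large, we have:

- $\omega\le\Delta\le L/16$;
- $L/(32\Delta)\le h\le L/(16\Delta)$, and hence $3\Delta\le\varepsilon dhm\le7\Delta$;
- $n_d=O(\lambda^{3/4})$, and hence $\varepsilon mn_d\le L/2$.

Call a user *solitary* if they hold one partition. Consider the following patterns, for $1\le j\le d$.

1. A *leaf* is $G_0$ with $N-dhm$ solitary users. Since $L-\varepsilon(N-dhm)-\omega\ge\Delta$, we can rate it $\Delta$.
2. The pattern $B_0$ consists of $n_0$ disjoint leaves. Since $n_0\Delta\ge L/2$, we can rate it $L/4$.
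3. A *hub of level $j$* is $G_0$ with $N-mn_j$ solitary users. We can rate it $\varepsilon mn_j-2\Delta$.
4. To build $B_j$, start from two disjoint copies of $B_{j-1}$. This pattern has $n_j$ leaves, and we rate it $L/2-\Delta$. Then attach $h$ hubs of level $j$, one at a time. Attaching a hub means adding, for every leaf, $m$ users who hold that leaf and the hub.

At each attachment, the ratings of the two parts sum to at most $L$, and $mn_j$ users are added. So (9) holds if we lower the rating by $3\Delta$. Since $L/2-(3h+1)\Delta\ge L/4$, we can rate $B_j$ at $L/4$ again. The construction has $O(dh)=O(\sqrt{\lambda d})\le L$ steps, and all of its patterns have overlap at most $m$.

In $B_d$, each leaf is attached to $h$ hubs on each of $d$ levels, so every partition has exactly $N$ users. There are $n_d+h(2^d-1)=O(L^{3/4})$ partitions. A mechanism with threshold at most $N$ would therefore fully release each copy of $B_d$ with probability $1-O(L^{-1/4})$. This contradicts Lemma 6. So $T_\kappa(m)>(L+\Delta)/\varepsilon$, which is the claimed bound because $d=\Theta(\ln(e\lambda))$.

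If $\lambda<\lambda_0$, then $T_\kappa(m)\ge T_\kappa(\lfloor L/\lambda_0\rfloor)\ge L/\varepsilon+\Omega(L)$, which suffices. ∎

### 2.4 Constant release probability

The proof above uses a release probability close to $1$. With a constant probability, the upper bound still applies, and the lower bound survives up to its logarithmic factor. In particular, the condition $m=o(L)$ remains necessary and sufficient.

**Theorem 3.** Fix $q\in(1/2,1)$, and replace $1-1/L$ by $q$ in Definition 3. For $1\le m\le L$, every $(\varepsilon,\delta)$-DP mechanism has threshold at least $L/\varepsilon+\Omega(\sqrt{mL})$. Here, constants may also depend on $q$.

*Proof.* By monotonicity, we may assume $\varepsilon m\le L/16$. Let $N$ be the threshold; by (1), $\varepsilon N\ge L-O(1)$. Fix $q'\in(1/2,q)$, and set
$$k=\left\lfloor\sqrt{L/(\varepsilon m)}\right\rfloor,\qquad a=N-m(k-1)\ge0,\qquad\rho=\frac{2e^{\varepsilon a}\delta'}{q-q'}.$$
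Let $D$ have $K$ partitions with $a$ solitary users each. Choose a uniform set $X$ of $k$ partitions, and form $D_X$ by adding $m$ users for each pair in $X$. This adds $m\binom k2\le L/(2\varepsilon)$ users. Let $E_X$ be the event that at least $q'k$ partitions of $X$, and at most a fraction $\rho$ of the others, are released.

In $D_X$, the partitions of $X$ have $N$ users, so the first condition holds with probability at least $q-q'$. By (1) and Markov's inequality, the second fails with probability at most $(q-q')/2$.

In $D$, the output is independent of $X$, and $E_X$ requires it to have size at most $\rho K+k$. A union bound over subsets of $X$ shows that $E_X$ has probability at most $2^k(\rho+k/K)^{q'k}$. Apply (1), average over $X$, and let $K\to\infty$:
$$\frac{q-q'}2\le e^{\varepsilon m\binom k2}\,2^k\rho^{q'k}+e^{L/2}\delta'.$$
The last term tends to $0$. Taking logarithms and dividing by $q'k$ gives $L-\varepsilon a\le\varepsilon m(k-1)/(2q')+O(1)$. Therefore
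$$\varepsilon N\ge L+\left(1-\frac1{2q'}\right)\varepsilon m(k-1)-O(1)=L+\Omega(\sqrt{mL}).\qquad∎$$

## 3 Comparison with simpler mechanisms

For $\kappa=1$, the optimal mechanism makes independent decisions and reads only the histogram. For $\kappa\ge2$, either property alone rules out the threshold of Theorem 1.

Call a mechanism *independent* if, on each database, the events $\{u\in\mathcal M(D)\}$ are mutually independent. Their probabilities may depend on the whole database. This class contains every deterministic weighting followed by independent thresholding, including the policies of [GGK+20] with a fixed user order. Mechanisms with several adaptive rounds need not belong to it. Let $H_\kappa=1+\frac12+\dots+\frac1\kappa$.

**Theorem 4 (Independent decisions).** For every independent $(\varepsilon,\delta)$-DP mechanism, some database of overlap $1$ has a partition with at least $(H_\kappa-o(1))L/\varepsilon$ users that is released with probability at most $1/e$.

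*Proof.* Define $\rho_0=0$ and
$$\rho_{j+1}=\min_{1\le k\le\kappa}\left(e^\varepsilon\rho_j^k+\delta\right)^{1/k}.$$
Let $Q_0=G_0$, and call its partition the root. Form $Q_{j+1}$ from $\kappa$ copies of $Q_j$ by adding one user who holds the $\kappa$ roots, and take one of these as the new root. These patterns have overlap at most $1$, and the root of $Q_j$ has $j$ users.

Consider any finite disjoint union of copies of these patterns, named at random as in Lemma 6. Call a copy of $Q_j$ *weak* if, given the naming, its root has release probability at most $\rho_j$. We claim that there are $b_j>0$ and $K_j$ with the following property: if the union has at least $K_j$ copies of each of $Q_0,\dots,Q_j$, then the expected fraction of weak copies of $Q_j$ is at least $b_j$.

All copies of $Q_0$ are weak. For the induction step, take $K_{j+1}\ge K_j$, and remove the last user from one copy of $Q_{j+1}$. Let $\varphi$ be the fraction of weak copies of $Q_j$ in the smaller database. The $\kappa$ parts are a uniform sample of these copies. By Jensen's inequality, they are all weak with probability at least
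$$\mathbb E[\varphi^\kappa]-\kappa^2/K_{j+1}\ge b_j^\kappa/2,$$
provided that $K_{j+1}$ is large.

When they are all weak, let $k$ attain the minimum defining $\rho_{j+1}$. Apply Definition 1 to the event that $k$ given roots are all released. By independence, their release probabilities in the larger database have product at most $e^\varepsilon\rho_j^k+\delta$. So one of the $\kappa$ roots has release probability at most $\rho_{j+1}$. These roots play symmetric roles in $Q_{j+1}$, so the claim holds with $b_{j+1}=b_j^\kappa/(2\kappa)$.

Thus, for each $j$, some database of overlap at most $1$ has a partition with $j$ users and release probability at most $\rho_j$. It remains to estimate $\rho_j$. Let $\Lambda=L-\sqrt L$ and $\varepsilon'=\ln(e^\varepsilon+e^{-\sqrt L})$. If $\rho_j\le e^{-y}$ and $ky\le\Lambda$, the recurrence gives $\rho_{j+1}\le e^{-y+\varepsilon'/k}$.

Start with $y=\Lambda$. For each $k<\kappa$, we can take $\lfloor\Lambda/((k+1)\varepsilon')\rfloor$ steps while $y$ goes from $\Lambda/k$ to $\Lambda/(k+1)$. We can then take $\lfloor(\Lambda-\kappa)/\varepsilon'\rfloor$ steps while $y$ goes from $\Lambda/\kappa$ to $1$. The total is $(H_\kappa-o(1))L/\varepsilon$. ∎

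**Theorem 5 (Histogram-based decisions).** If the output distribution of an $(\varepsilon,\delta)$-DP mechanism depends only on the number of users in each partition, then its threshold at overlap $1$ is at least $(3/2-o(1))L/\varepsilon$.

*Proof.* Let $G_1$ be one partition with $\lfloor L/(2\varepsilon)\rfloor$ solitary users, rated $L/2-\omega$. Let $G_2$ be two copies of $G_1$, with $\lfloor(L-3\omega-2)/\varepsilon\rfloor$ users holding both, rated $2$. By Lemma 6, in some database a copy of $G_2$ is fully released with probability at most $e^{-2}+1/3<1/2$. One of its two partitions is then released with probability at most $3/4$. The same histogram arises from a database in which all users are solitary. ∎

## 4 Discussion

After sorting the partitions and the pairs held by each user, the mechanism needs a constant number of real-number operations per user. However, our results are asymptotic. The constant in $R$ is large and grows quickly with $\kappa$, and we do not claim an improvement at commonly used values of $\delta$.

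*Extension to databases with very frequent partitions.* Popular partitions can create large overlaps, but these need not count. Following [SDH23], we can release them in a first round and delete them from the data.

Run budget splitting with total budget $(\eta\varepsilon,\delta/2)$. By [DVGM22, Theorem 1], it releases with certainty every partition with at least $C'L/\eta$ users, for some constant $C'$. Then apply Theorem 2 to the remaining partitions, with budget $((1-\eta)\varepsilon,\delta/2)$. The constants in its proof are uniform over privacy parameters in $[\varepsilon/2,\varepsilon]$. By composition, Theorem 2 still holds, with a larger $C$, if overlaps are measured only among partitions with fewer than $C'L/\eta=O(L^{3/2})$ users.

*Extension to bounded differential privacy.* When neighboring databases differ by replacing a user, [DVGM22] suggest halving the budget. For $m=o(L)$, this can also be avoided.

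Fix $\zeta\in(0,1)$, and replace $\kappa^2$ by $\kappa^2/\zeta$ in the definitions of $g_i$ and $\bar m$. The total decrease in Lemma 1(b) becomes $\zeta/2$, so $A_2,A_3\ge-\zeta/2$ in Lemma 5. Adding a user then changes the log-probability of an output by an amount in $[-\zeta\varepsilon-o(1),\varepsilon]$. The exceptions are the outputs that are atypical or contain a new partition, and these have probability $o(\delta)$ under both databases.

Now let $D'$ and $D''$ each add one user to $D$, with exceptional sets $E'$ and $E''$. Outside $E'\cup E''$, their log-probabilities differ by at most $(1+\zeta)\varepsilon+o(1)$. Moreover,
$$\mathbb P_{D'}[E'\cup E'']\le\mathbb P_{D'}[E']+e^\varepsilon\,\mathbb P_D[E'']=o(\delta).$$
So running the mechanism with parameter $\varepsilon/(1+2\zeta)$ gives $(\varepsilon,\delta)$-DP under replacement. Since $\zeta$ is arbitrary, the threshold $(1+o(1))L/\varepsilon$ is achievable in this model too.

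## 5 Conclusion

When users hold a bounded number of partitions, the threshold for private partition selection exceeds $L/\varepsilon$ by $\Theta(\sqrt{mL\ln(eL/m)})$ on databases of overlap $m\le L$. For small overlap, multiple contributions are therefore free to first order. To achieve this, a mechanism must look beyond the histogram, and its decisions must be dependent.

Two questions remain. Is the logarithmic factor needed when partitions only have to be released with constant probability? And what is the right dependence on $\kappa$, which would help decide whether repulsion is useful at practical privacy parameters?
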